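# Faster Nearly Linear Time Methods for Semidefinite Programming via Nested Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax problem behind first-order semidefinite programming: minimizing the largest eigenvalue of a convex combination of $m$ symmetric $n\times n$ matrices. Accelerated methods reach accuracy $\epsilon$ in $\tilde O(1/\epsilon)$ iterations, but each iteration needs a full matrix exponential. Sketched methods run in time nearly linear in the input size $N$, but they apply an exponential to $\tilde O(1/\epsilon^2)$ vectors, which costs $\tilde O(N\epsilon^{-5/2})$. We show that the two advantages can be combined. Our method, NEsted Sketched Tracking (NEST), uses $\tilde O(1/\epsilon)$ exponential-vector products in total and runs in time $\tilde O(N\epsilon^{-3/2})$, with no assumption on ranks or eigenvalue gaps. It treats the log-partition function as a compositional objective and estimates both the inner value and the inner gradient recursively. A new multi-anchor update keeps these estimators accurate on all time scales. NEST returns the matrix solution in implicit form. A variant, EX-NEST, returns an explicit factorization in time $\tilde O(N\epsilon^{-2})$.

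## 1 Introduction

Semidefinite programming (SDP) is a basic tool in combinatorial optimization, control, experimental design and quantum information. For large sparse instances, first-order solvers commonly reduce it to the following minimax problem:

$$
\lambda^*=\min_{x\in\mathcal X}\lambda_{\max}(\mathcal A(x))=\min_{x\in\mathcal X}\max_{Y\in\mathcal Y}\langle \mathcal A(x),Y\rangle,\qquad \mathcal A(x)=\sum_{i=1}^m x_iA_i. \tag{1}
$$

Here the $A_i$ are symmetric $n\times n$ matrices with spectral norm at most one, $\mathcal X$ is the probability simplex, and $\mathcal Y=\{Y\succeq0:\operatorname{tr}Y=1\}$. Let $N$ be $m+n$ plus the total number of nonzero entries. The notation $\tilde O$ hides polylogarithmic factors in $m$, $n$ and $1/\epsilon$.

Smoothing [22] and mirror-prox [21] solve (1) in $\tilde O(1/\epsilon)$ iterations, each of which exponentiates an $n\times n$ matrix. Sketched methods [4, 5, 3, 6] apply the exponential only to random vectors, at cost $\tilde O(N\epsilon^{-1/2})$ per vector. The best of them need $\tilde O(1/\epsilon^2)$ such products, whether these are spread over many iterations or few. To our knowledge, the resulting bound $\tilde O(N\epsilon^{-5/2})$ is the best available among bounds nearly linear in $N$. This leaves open whether the accelerated iteration count can be reached with only polylogarithmically many products per iteration on average.

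| Method | Iterations | Products per iteration | Time |
|---|---|---|---|
| Smoothing, mirror-prox [22, 21] | $\epsilon^{-1}$ | full exponential | $(N+n^\omega)\epsilon^{-1}$ |
| Randomized mirror-prox [5] | $\epsilon^{-1}$ | $\epsilon^{-1}$ | $N\epsilon^{-5/2}$ |
| Rank-one sketch [6] | $\epsilon^{-2}$ | $1$ | $N\epsilon^{-5/2}$ |
| **NEST** | $\epsilon^{-1}$ | $1$ on average | $N\epsilon^{-3/2}$ |

*Table 1: Logarithmic factors are omitted. Every product is charged $N\epsilon^{-1/2}$, and $\omega<2.38$ is an achievable exponent of matrix multiplication [9].*

In this paper, we answer the question affirmatively. The starting point is the NSTORM method of Liu et al. [19] for compositional minimax optimization. It reduces the variance of both the inner function value and the inner gradient. It also projects one factor of the chain rule onto a bounded set that contains the true value. This idea applies to (1) because the gradient used by all the methods above is the gradient of the logarithm of an expectation. We combine it with deflated trace estimators [20, 27] and a new primal-dual update that controls the movement of the iterates on every dyadic time scale. The resulting method, NEST, improves the running time by a factor of $1/\epsilon$. We then give EX-NEST for applications that need the matrix solution as an explicit list of vectors.

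## 2 Related Work

**First-order semidefinite programming:** Arora and Kale [4] combined matrix multiplicative weights with random projections. Baes, Bürgisser and Nemirovski [5] randomized mirror-prox. Allen-Zhu and Li [3] and Carmon et al. [6] showed that sketches of constant rank retain the unaccelerated rate up to logarithms. Stochastic smoothing [11] has an iteration count that grows with $\sqrt n$. The sublinear methods of Garber and Hazan [13] depend on additional norms of the data. Interior point methods depend logarithmically on $1/\epsilon$, but are not nearly linear on general sparse inputs.

**Compositional optimization:** For an objective $f(\mathbb E[g(x;\xi)])$, substituting a sample of $g$ into $\nabla f$ gives a biased gradient. Building on STORM [10], Jiang et al. [17] and Liu et al. [19] address this with recursive estimators of values and Jacobians, together with a projection. We keep this structure. Our recursion follows a tree in place of a momentum chain, and our projection acts on the value estimator. Zhou, Xu and Gu [28] used several nested reference points in nonconvex minimization.

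**Trace estimation:** Hutch++ [20] removes a low-rank part before sampling, so its error decays as $1/k$ with $k$ matrix-vector products. Dharangutte and Musco [12] track the trace of a changing matrix by estimating differences. Woodruff, Zhang and Zhang [27] apply Hutch++ to differences along a binary tree, and our gradient estimator has the same form. Those works assume that the matrices change slowly. Here the matrices depend on earlier estimation errors and have unknown normalizing constants, and the optimizer must itself ensure slow change.

**Variance reduction for minimax optimization:** Regularizing toward one reference point appears in Katyusha [2] and in methods for games and variational inequalities [7, 1]. Our update uses logarithmically many reference points, together with the extrapolation of Chambolle and Pock [8].

## 3 The Proposed Method

We write $\langle B,M\rangle=\operatorname{tr}(BM)$ and $\mathcal A^*(M)=(\langle A_i,M\rangle)_{i\le m}$. The symbol $\|\cdot\|_1$ denotes the $\ell_1$ norm of a vector or the trace norm of a matrix, and $\|\cdot\|$ denotes the spectral norm. Accuracy is measured by

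$$
\operatorname{Gap}(x,Y)=\lambda_{\max}(\mathcal A(x))-\min_i\langle A_i,Y\rangle\ge0 .
$$

### 3.1 Design Challenge

Entropic methods for (1) use the matrices $Y(v)=e^{\mathcal A(v)}/\operatorname{tr}e^{\mathcal A(v)}$ and need the vector

$$
\mathcal A^*(Y(v))=\nabla_v\ln\mathbb E_\xi\big[\xi^\top e^{\mathcal A(v)}\xi\big],\qquad \xi\sim\mathcal N(0,I).
$$

A rate of $1/T$ requires the estimation errors of all $T$ iterations to add up to $\tilde O(1)$. There are three obstacles.

First, an estimate that is reused for $w$ iterations must have relative error about $1/w$. Plain averaging would need $w^2$ samples. Deflation reduces this to $w$.

Second, differences of iterates are useful only if they are small. Standard analyses bound the squared distances between consecutive iterates. Passing to iterates $w$ steps apart by the triangle inequality loses a factor of $w$.

Third, the objective is compositional. To apply $Y(v)-Y(v')$ to a vector, we need the ratio of two unknown traces. Estimating the traces separately would destroy the cancellation in the difference.

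### 3.2 NEsted Sketched Tracking (NEST)

Let $T$ be a power of two and $H=1+\log_2T$. For $1\le t\le T$, let $2^{\nu(t)}$ be the largest power of two dividing $t$. The *parent* of $t$ is $p(t)=t-2^{\nu(t)}$. Iteration $t$ uses sketches of size $k_t=b\,2^{\nu(t)}$. The parameters $b$, $\alpha$ and $L$ are fixed in Theorem 1.

**Sketch.** Given a symmetric matrix $M$, draw independent standard Gaussian matrices $\Omega\in\mathbb R^{n\times(2k+1)}$ and $G\in\mathbb R^{n\times k}$. Let $\Pi$ be the orthogonal projector onto the range of $M\Omega$, and set

$$
\mathcal S_k(M)=\Pi M+\tfrac1k(I-\Pi)MGG^\top . \tag{2}
$$

This matrix is kept as a sum of $O(k)$ rank-one terms, and it needs $O(k)$ products with $M$. Every call uses fresh randomness.

**Multi-anchor update.** Both players average over the anchors $t-2^j$ with $0\le j\le\nu(t)$:

$$
v_t=\frac1{\nu(t)+1}\Big(\sum_{j=0}^{\nu(t)}v_{t-2^j}+\frac14(2x_{t-1}-x_{t-2})\Big),\qquad Y_t=Y(v_t), \tag{3}
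$$

$$
\theta_t=\frac1{\nu(t)+1}\Big(\sum_{j=0}^{\nu(t)}\theta_{t-2^j}-\frac14g_t\Big),\qquad x_{t,i}=\frac{\exp(\theta_{t,i})}{\sum_l\exp(\theta_{t,l})}. \tag{4}
$$

Here $g_t$ estimates $\mathcal A^*(Y_t)$. The matrix $Y_t$ is never formed. Lemma 1 provides a polynomial $P_t$ of degree $\tilde O(\sqrt T)$ such that, with high probability, $F_t=P_t(\mathcal A(v_t))^2$ satisfies

$$
|\operatorname{tr}F_t-1|\le\alpha,\qquad \Big\|\frac{F_t}{\operatorname{tr}F_t}-Y_t\Big\|_1\le\frac1T . \tag{5}
$$

**Value estimator.** The tolerance $\alpha$ is only inverse logarithmic, so we refine the normalization with an estimator $c_t$ of $1/\operatorname{tr}F_t$. Starting from $r^{(0)}=1$, compute

$$
r^{(l+1)}=r^{(l)}-\operatorname{tr}\mathcal S_{k_t}\big(r^{(l)}F_t-F_{p(t)}\big),\qquad 0\le l<L, \tag{6}
$$

$$
r_t=\operatorname{Proj}_{[1-4\alpha,\,1+4\alpha]}\big(r^{(L)}\big),\qquad c_t=c_{p(t)}r_t,\qquad W_t=c_tF_t . \tag{7}
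$$

The interval contains the true ratio of the two traces. The projection therefore cannot increase the error, and it keeps the product $c_t$ bounded.

**Gradient estimator.** The gradient is updated from the same parent:

$$
g_t=g_{p(t)}+\mathcal A^*\big(\mathcal S_{k_t}(W_t-W_{p(t)})\big). \tag{8}
$$

> **Algorithm 1: NEST**
>
> **Initialization:** $v_0=\theta_0=0$, $x_{-1}=x_0=\mathbf 1/m$, $Y_0=F_0=W_0=I/n$, $c_0=1$, $g_0=\mathcal A^*(I/n)$.
>
> **For** $t=1,\dots,T$:
> 1. Compute $v_t$ by (3) and $P_t$ by Lemma 1.
> 2. Compute the value estimator $c_t$ by (6) and (7).
> 3. Compute the gradient estimator $g_t$ by (8).
> 4. Compute $\theta_t$ and $x_t$ by (4).
>
> **Output:** $\bar x=\frac1T\sum_{t=1}^Tx_t$ and the list $(v_t,P_t,c_t)_{t=1}^T$. The list represents $W=\sum_{t=1}^TW_t$ and $\bar Y=W/\operatorname{tr}W$.

### 3.3 Convergence Analysis of NEST

We count exact real arithmetic operations. Scalar elementary functions and Gaussian samples have unit cost.

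**Assumption 1.** (Normalization) We have $m,n\ge2$ and $\|A_i\|\le1$ for all $i$.

**Assumption 2.** (Access) For some $N\ge m+n$, each of $\mathcal A(v)y$, $\mathcal A^*(yz^\top)$ and $\mathcal A^*(I)$ can be computed in $O(N)$ operations, for any $v\in\mathbb R^m$ and $y,z\in\mathbb R^n$.

Sparse inputs satisfy Assumption 2 with the $N$ of Section 1.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\epsilon\in(0,1)$. Let $T$ be the smallest power of two with $T\ge4(4H\ln(mn)+7)/\epsilon$, and set*

$$
q=2+2\ln m,\qquad \alpha=\frac1{20H},\qquad b=\lceil40Hq^{3/2}\rceil,\qquad L=\lceil2\log_2(bT^2)\rceil .
$$

*With probability at least $0.7$, Algorithm 1 returns $(\bar x,\bar Y)\in\mathcal X\times\mathcal Y$ with $\operatorname{Gap}(\bar x,\bar Y)\le\epsilon$. It uses $\tilde O(1/\epsilon)$ approximate exponential-vector products and*

$$
\tilde O\big(N\epsilon^{-3/2}\big)
$$

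*operations. At $O(\ln(2/\delta))$ times this cost, one obtains $x\in\mathcal X$ and a number $\ell$ such that $\lambda^*\le\lambda_{\max}(\mathcal A(x))\le\ell\le\lambda^*+\epsilon$ with probability at least $1-\delta$.*

**Remark 1.** Fast matrix multiplication is used only for the projector in (2), and any exponent $\omega\le5/2$ suffices. With classical multiplication the cost is $\tilde O(N\epsilon^{-3/2}+n\epsilon^{-2})$, which still improves on $\tilde O(N\epsilon^{-5/2})$.

**Remark 2.** The output allows us to multiply $W$ by a vector in $\tilde O(N\epsilon^{-3/2})$ operations. At the same cost we can draw $\sum_t\sqrt{c_t}P_t(\mathcal A(v_t))\xi_t\sim\mathcal N(0,W)$, where the $\xi_t$ are independent standard Gaussian vectors. This is the sample needed for hyperplane rounding.

The usual reduction extends the bound to general programs.

**Corollary 1.** *Consider a feasible program with symmetric data,*

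$$
\mathrm{OPT}=\max\{\langle C,X\rangle:\ X\succeq0,\ \operatorname{tr}X\le\rho,\ \langle B_i,X\rangle\le\beta_i\text{ for }1\le i\le m\},
$$

*where $\|C\|,\|B_i\|\le1$ and the input size is $N$. Let $\epsilon\in(0,\rho)$. With probability at least $2/3$, one can find an implicitly represented $X\succeq0$ with $\operatorname{tr}X\le\rho$, $\langle B_i,X\rangle\le\beta_i+\epsilon$ for all $i$, and $\langle C,X\rangle\ge\mathrm{OPT}-\epsilon$. The cost is $N(\rho/\epsilon)^{3/2}$ times a polylogarithmic factor in $m$, $n$ and $\rho/\epsilon$.*

## 4 EXplicit NEST (EX-NEST)

### 4.1 Procedure of EX-NEST

The sketch (2) need not be positive semidefinite, so an explicit solution requires a symmetric version of it. Write $W_t=K_t^2$ with $K_t=\sqrt{c_t}P_t(\mathcal A(v_t))$.

> **Algorithm 2: EX-NEST**
>
> Run Algorithm 1 and set $k=\lceil4q^{3/2}\sqrt T\rceil$.
>
> **For** $t=1,\dots,T$:
> 1. Draw fresh $\Omega$ and $G$ as in (2).
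> 2. Compute an orthonormal basis $Q$ of the range of $W_t\Omega$.
> 3. Set $U_t=\big[K_tQ,\ \ k^{-1/2}K_t(I-QQ^\top)G\big]$.
>
> **Output:** $\bar x$ and $U=[U_1,\dots,U_T]$, which represents $\hat Y=UU^\top/\|U\|_F^2$.

### 4.2 Convergence Analysis of EX-NEST

**Theorem 2.** *In the setting of Theorem 1, Algorithm 2 achieves $\operatorname{Gap}(\bar x,\hat Y)\le\epsilon$ with probability at least $0.7$. The matrix $U$ has $\tilde O(\epsilon^{-3/2})$ columns. The total cost is $\tilde O(N\epsilon^{-2})$ with classical matrix multiplication.*

**Remark 3.** The method of [6] outputs $\tilde O(\epsilon^{-2})$ vectors in time $\tilde O(N\epsilon^{-5/2})$. Theorem 2 improves both quantities for the same form of output.

## 5 Conclusion

We showed that the accelerated rate for problem (1) needs only polylogarithmically many exponential-vector products per iteration on average. This lowers the cost of nearly linear time semidefinite programming from $\tilde O(N\epsilon^{-5/2})$ to $\tilde O(N\epsilon^{-3/2})$. We do not prove that the exponent $3/2$ is optimal, and we do not know whether an explicit factorization can be found at that cost. The results are theoretical: we have not run experiments or analyzed rounding errors.

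## Appendix A: Useful Lemmas

We use the following published facts. In them, $q\ge2$ and $\gamma,\delta\in(0,1/2)$.

- **(F1)** For probability vectors and for matrices in $\mathcal Y$, the relative entropy $\mathrm{KL}(Y\|Y')=\langle Y,\ln Y-\ln Y'\rangle$ is at least $\frac12\|Y-Y'\|_1^2$ [26].
- **(F2)** A polynomial $Z$ of degree at most two in independent Gaussians satisfies $(\mathbb E|Z|^q)^{1/q}\le(q-1)(\mathbb EZ^2)^{1/2}$ [16].
- **(F3)** Martingale differences $D_s\in\mathbb R^m$ satisfy $\mathbb E\|\sum_sD_s\|_q^2\le(q-1)\sum_s\mathbb E\|D_s\|_q^2$ [23].
- **(F4)** For a positive definite $n\times n$ matrix, $O(\gamma^{-1/2}\ln(n/\delta))$ Lanczos steps from a random start give a Ritz value in $[(1-\gamma)\lambda_{\max},\lambda_{\max}]$ with probability at least $1-\delta$ [18].
- **(F5)** Some polynomial of degree $O(\sqrt{\max\{a,\ln(1/\gamma)\}\ln(1/\gamma)})$ is within $\gamma$ of $e^{-s}$ on $[0,a]$ [25].
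- **(F6)** For $E\succeq0$, the average of $O(\gamma^{-2}\ln(1/\delta))$ Gaussian samples $\xi^\top E\xi$ estimates $\operatorname{tr}E$ to relative error $\gamma$ with probability at least $1-\delta$ [24].

The parameters of Theorem 1 satisfy $T\ge8$, $H\ge4$, $\alpha\le1/80$, $b\ge100$ and $m^{2/q}\le3$. By induction on (3), $\|v_t\|_1\le3t/4\le T$.

**Lemma 1.** *Given $v_t$, a polynomial $P_t$ of degree $\tilde O(\sqrt T)$ can be computed in $\tilde O(N\sqrt T)$ operations such that (5) holds with probability at least $1-1/(20T)$.*

*Proof.* Let $B=\mathcal A(v_t)$, so that $\|B\|\le T$. Apply (F4) to $B+2TI$ with $\gamma=1/(6T)$, and locate the Ritz value to within $1/2$ by bisection. With probability at least $1-1/(40T)$, this gives $\ell\in[\lambda_{\max}(B),\lambda_{\max}(B)+1]$.

By (F5), there is a polynomial $P$ of degree $\tilde O(\sqrt T)$ within $1/(20nT)$ of $e^{-s/2}$ on $[0,2T+1]$. Chebyshev interpolation loses only a logarithmic factor in accuracy, so such a $P$ can be precomputed once in $\tilde O(T)$ operations.

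Put $E=P(\ell I-B)^2$ and $E_*=e^{B-\ell I}$. Then $\|E-E_*\|_1\le3/(20T)$ and $\operatorname{tr}E_*\ge1/3$. Hence

$$
\Big\|\frac E{\operatorname{tr}E}-Y_t\Big\|_1\le\frac{2\|E-E_*\|_1}{\operatorname{tr}E_*}\le\frac1T .
$$

By (F6), $\tilde O(1)$ products with $E$ give an estimate $\hat z$ of $\operatorname{tr}E$ with relative error $\alpha/2$, with probability at least $1-1/(40T)$. Take $P_t(s)=P(\ell-s)/\sqrt{\hat z}$. ∎

The next lemma is the Hutch++ bound [20] for several linear measurements at once. Its first step is the range-finder argument of [14].

**Lemma 2.** *Let $M$ and $B$ be symmetric with $\|B\|\le1$. Then $\mathbb E\,\mathcal S_k(M)=M$, and*

$$
\mathbb E\langle B,\mathcal S_k(M)-M\rangle^2\le\frac{\|M\|_1^2}{k^2},\qquad
\mathbb E\big\|\mathcal A^*(\mathcal S_k(M)-M)\big\|_q^2\le\frac{3q^2\|M\|_1^2}{k^2}.
$$

*Proof.* Let $R=(I-\Pi)M$. We first show that

$$
\mathbb E\|R\|_F^2\le\frac{\|M\|_1^2}{2k}. \tag{9}
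$$

If $n\le k$, then $R=0$ almost surely. Otherwise, take an eigendecomposition $M=V_1\Sigma_1V_1^\top+V_2\Sigma_2V_2^\top$, where $\Sigma_1$ holds the $k$ eigenvalues of largest modulus. The matrices $\Omega_i=V_i^\top\Omega$ are independent and Gaussian. Since $\Pi M$ is the best Frobenius approximation of $M$ with columns in the range of $M\Omega$,

$$
\|R\|_F^2\le\|M-M\Omega\Omega_1^\dagger V_1^\top\|_F^2=\|\Sigma_2\|_F^2+\|\Sigma_2\Omega_2\Omega_1^\dagger\|_F^2 .
$$

The mean of an inverse Wishart matrix gives $\mathbb E\|\Omega_1^\dagger\|_F^2=k/((2k+1)-k-1)=1$. Thus $\mathbb E\|R\|_F^2\le2\|\Sigma_2\|_F^2$. Moreover, $\|\Sigma_2\|_F^2\le\|\Sigma_1\|_1\|\Sigma_2\|_1/k\le\|M\|_1^2/(4k)$. This proves (9).

Unbiasedness follows from $\mathbb E\,GG^\top=kI$. If $\xi_1,\dots,\xi_k$ are the columns of $G$, then

$$
\langle B,\mathcal S_k(M)-M\rangle=\frac1k\sum_{l=1}^k\big(\xi_l^\top BR\,\xi_l-\operatorname{tr}(BR)\big).
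$$

Given $\Omega$, this has variance at most $2\|BR\|_F^2/k\le2\|R\|_F^2/k$. Together with (9), this gives the first bound. By Jensen's inequality and (F2),

$$
\mathbb E\big[\|\mathcal A^*(\mathcal S_k(M)-M)\|_q^2\,\big|\,\Omega\big]\le m^{2/q}(q-1)^2\,\frac{2\|R\|_F^2}k .
$$

Applying (9) again gives the second bound. ∎

The parent map defines a tree on $\{0,\dots,T\}$ with root $0$. For $s\ge1$, let $\mathcal D(s)$ consist of $s$ and its descendants, and let $n_s=|\mathcal D(s)|$.

**Lemma 3.** *We have $n_s\le k_s/b$ and $\sum_{s=1}^Tk_s\le bHT$. Each $t$ belongs to at most $H$ of the sets $\mathcal D(s)$.*

*Proof.* The map $p$ deletes the lowest nonzero binary digit. Hence $\mathcal D(s)\subseteq\{s,\dots,s+2^{\nu(s)}-1\}$, and every path to the root has at most $H$ edges. For each of the $H$ values of $j$, at most $T/2^j$ indices have $\nu(s)=j$. ∎

## Appendix B: Proof of Theorem 1

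We analyze the process in which $F_t$ is replaced by $Y_t$ whenever (5) fails. By Lemma 1, it coincides with Algorithm 1 with probability at least $0.95$. All expectations below refer to this process, in which (5) always holds.

Define the total movement over all scales by

$$
V=\sum_{t=1}^T\sum_{j=0}^{\nu(t)}\Big(\|x_t-x_{t-2^j}\|_1^2+\|Y_t-Y_{t-2^j}\|_1^2\Big).
$$

This is a bounded random variable. It includes all consecutive pairs ($j=0$) and all tree edges ($j=\nu(t)$). We first show that the update gains a negative multiple of $V$. We then bound all estimation errors by a smaller multiple of $V$.

**Lemma 4.** *For every realization and all $u\in\mathcal X$ and $Y\in\mathcal Y$,*

$$
\sum_{t=1}^T\Big(\langle g_t,x_t-u\rangle+\langle\mathcal A(x_t),Y-Y_t\rangle\Big)\le4H\ln(mn)+4-\frac32V .
$$

*Proof.* By (4), $\frac14g_t=\sum_{j\le\nu(t)}(\theta_{t-2^j}-\theta_t)$. Each $\theta_s-\ln x_s$ is a constant vector, and $x_t-u$ sums to zero. Therefore

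$$
\tfrac14\langle g_t,x_t-u\rangle=\sum_{j=0}^{\nu(t)}\Big(\mathrm{KL}(u\|x_{t-2^j})-\mathrm{KL}(u\|x_t)-\mathrm{KL}(x_t\|x_{t-2^j})\Big).
$$

Let $\tilde x_t=2x_{t-1}-x_{t-2}$. Since $\mathcal A(v_s)-\ln Y_s$ is a multiple of $I$, (3) gives in the same way

$$
\tfrac14\langle\mathcal A(\tilde x_t),Y-Y_t\rangle=\sum_{j=0}^{\nu(t)}\Big(\mathrm{KL}(Y\|Y_{t-2^j})-\mathrm{KL}(Y\|Y_t)-\mathrm{KL}(Y_t\|Y_{t-2^j})\Big).
$$

For fixed $j$, the indices with $\nu(t)\ge j$ are $2^j,2\cdot2^j,\dots,T$. So the first two terms telescope separately on each of the $H$ levels. Using $\mathrm{KL}(u\|x_0)\le\ln m$, $\mathrm{KL}(Y\|Y_0)\le\ln n$ and (F1), we obtain

$$
\sum_t\Big(\langle g_t,x_t-u\rangle+\langle\mathcal A(\tilde x_t),Y-Y_t\rangle\Big)\le4H\ln(mn)-2V .
$$

Let $D_t=x_t-x_{t-1}$, so that $D_0=0$ and $x_t-\tilde x_t=D_t-D_{t-1}$. Summation by parts and Assumption 1 give

$$
\sum_t\langle\mathcal A(x_t-\tilde x_t),Y-Y_t\rangle=\langle\mathcal A(D_T),Y-Y_T\rangle+\sum_t\langle\mathcal A(D_{t-1}),Y_t-Y_{t-1}\rangle\le4+\frac V2 .
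$$

Adding the last two displays proves the lemma. ∎

Let $\mathbb E_t$ denote expectation conditional on everything generated before (6) starts in iteration $t$. Define

$$
z_t=\operatorname{tr}F_t,\qquad \tilde Y_t=F_t/z_t,\qquad \tau_t=\operatorname{tr}W_t,\qquad \zeta_t=g_t-\mathcal A^*(W_t).
$$

Thus $W_t=\tau_t\tilde Y_t$, $\tau_0=1$ and $\zeta_0=0$. For $t\ge1$, define the increments

$$
d_t=\tau_t-\tau_{p(t)},\qquad e_t=\zeta_t-\zeta_{p(t)},\qquad \Delta_t=\|Y_t-Y_{p(t)}\|_1+\frac2T .
$$

The quantity $\Delta_t$ is fixed under $\mathbb E_t$. By (5), $\|\tilde Y_t-\tilde Y_{p(t)}\|_1\le\Delta_t$.

**Lemma 5.** *For all $t\ge1$, we have $0.75\le\tau_t\le1.3$ and*

$$
\mathbb E_td_t^2\le\frac{9\Delta_t^2}{k_t^2},\qquad |\mathbb E_td_t|\le\frac{35H\Delta_t^2}{k_t^2},\qquad \mathbb E_te_t=0,\qquad \mathbb E_t\|e_t\|_q^2\le\frac{6q^2\Delta_t^2}{k_t^2}.
$$

*Proof.* Each $c_s$ is a product of at most $H$ factors in $[1-4\alpha,1+4\alpha]$, so $0.8\le c_s\le1.23$. With (5), this gives $0.75\le c_sz_t\le1.3$ for all $s$ and $t$. In particular, the bound on $\tau_t$ holds.

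Write $p=p(t)$, $k=k_t$ and $\Delta=\Delta_t$. The true ratio $r^*=z_p/z_t$ satisfies $|r^*-1|\le3\alpha$. Let $a_l=r^{(l)}-r^*$. The matrix sketched in round $l$ of (6) is

$$
r^{(l)}F_t-F_p=a_lF_t+z_p(\tilde Y_t-\tilde Y_p).
$$

Its trace is $z_ta_l$, and its trace norm is at most $(1+\alpha)(|a_l|+\Delta)$. Lemma 2 with $B=I$ gives $\mathbb E_ta_{l+1}=(1-z_t)\mathbb E_ta_l$ and

$$
\mathbb E_ta_{l+1}^2\le\alpha^2\mathbb E_ta_l^2+\frac{2(1+\alpha)^2}{k^2}\big(\mathbb E_ta_l^2+\Delta^2\big)\le\frac14\mathbb E_ta_l^2+\frac{3\Delta^2}{k^2}.
$$

We have $|a_0|\le1$. Since $k\le bT$, we also have $2^{-L}\le(kT)^{-2}\le\Delta^2/k^2$. Hence

$$
|\mathbb E_ta_L|\le\frac{\Delta^2}{k^2},\qquad \mathbb E_ta_L^2\le\frac{5\Delta^2}{k^2}.
$$

The projection interval contains $[r^*-\alpha,r^*+\alpha]$. Therefore

$$
|r_t-r^*|\le|a_L|,\qquad |r_t-r^{(L)}|\le(|a_L|-\alpha)_+\le\frac{a_L^2}{4\alpha}.
$$

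It follows that $\mathbb E_t(r_t-r^*)^2\le5\Delta^2/k^2$ and $|\mathbb E_t(r_t-r^*)|\le(1+25H)\Delta^2/k^2$. Since $d_t=c_pz_t(r_t-r^*)$, both bounds on $d_t$ follow.

By (8), $e_t=\mathcal A^*(\mathcal S_k(M)-M)$, where

$$
M=W_t-W_p=d_t\tilde Y_t+\tau_p(\tilde Y_t-\tilde Y_p).
$$

Thus $\mathbb E_t\|M\|_1^2\le(3/k+1.3)^2\Delta^2\le2\Delta^2$. Applying Lemma 2 conditionally on $M$ gives both claims about $e_t$. ∎

The bias of $d_t$ is quadratic in $\Delta_t$, which allows $V$ to absorb it. The next lemma also accounts for the dependence of later iterates on earlier errors. Let $\psi_t=\langle\mathcal A(x_t),Y_t\rangle\in[-1,1]$ and

$$
\mathcal E=\Big|\sum_{t=1}^T(\tau_t-1)\Big|+\Big\|\sum_{t=1}^T\zeta_t\Big\|_\infty-\sum_{t=1}^T\Big((\tau_t-1)\psi_t+\langle\zeta_t,x_t\rangle\Big).
$$

**Lemma 6.** $\mathbb E\,\mathcal E\le\frac12\mathbb EV+\frac14$.

*Proof.* Let $\Gamma=2\mathbb EV+1$. Then $\sum_s\mathbb E\Delta_s^2\le2\mathbb EV+8/T\le\Gamma$. Lemmas 3 and 5 give

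$$
\sum_sn_s^2\,\mathbb Ed_s^2\le\frac{9\Gamma}{b^2},\qquad
\sum_sn_s\,\mathbb E|\mathbb E_sd_s|\le\frac{35H\Gamma}{b^2},\qquad
\sum_sn_s^2\,\mathbb E\|e_s\|_q^2\le\frac{6q^2\Gamma}{b^2}. \tag{10}
$$

Summing the increments along the path from the root gives

$$
\tau_t-1=\sum_{s:\,t\in\mathcal D(s)}d_s,\qquad \zeta_t=\sum_{s:\,t\in\mathcal D(s)}e_s .
$$

Hence $\sum_t(\tau_t-1)=\sum_sn_sd_s$ and $\sum_t\zeta_t=\sum_sn_se_s$. Both $d_s-\mathbb E_sd_s$ and $e_s$ are martingale differences. By (10) and (F3),

$$
\mathbb E\Big|\sum_t(\tau_t-1)\Big|\le\frac{3\sqrt\Gamma}b+\frac{35H\Gamma}{b^2},\qquad
\mathbb E\Big\|\sum_t\zeta_t\Big\|_\infty\le\frac{\sqrt{6q^3\Gamma}}b. \tag{11}
$$

The last sum in $\mathcal E$ equals $S_1+S_2$, where

$$
S_1=\sum_sn_s\big(d_s\psi_{p(s)}+\langle e_s,x_{p(s)}\rangle\big),
$$

$$
S_2=\sum_s\sum_{t\in\mathcal D(s)}\big(d_s(\psi_t-\psi_{p(s)})+\langle e_s,x_t-x_{p(s)}\rangle\big).
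$$

The quantities $\psi_{p(s)}$ and $x_{p(s)}$ are fixed under $\mathbb E_s$. Thus Lemma 5 and (10) give $|\mathbb ES_1|\le35H\Gamma/b^2$.

To bound $S_2$, put

$$
h_r=\|x_r-x_{p(r)}\|_1+\|Y_r-Y_{p(r)}\|_1,\qquad
\sigma_s=\max_{t\in\mathcal D(s)}\big(\|x_t-x_{p(s)}\|_1+\|Y_t-Y_{p(s)}\|_1\big).
$$

The path from $p(s)$ to any $t\in\mathcal D(s)$ has at most $H$ edges, and each has the form $(p(r),r)$ with $r\in\mathcal D(s)$. So $\sigma_s^2\le H\sum_{r\in\mathcal D(s)}h_r^2$. By Lemma 3,

$$
\sum_s\sigma_s^2\le H^2\sum_rh_r^2\le2H^2V .
$$

Assumption 1 gives $|\psi_t-\psi_{p(s)}|\le\sigma_s$ for $t\in\mathcal D(s)$. The Cauchy–Schwarz inequality and (10) now yield

$$
\mathbb E|S_2|\le\mathbb E\sum_sn_s\big(|d_s|+\|e_s\|_q\big)\sigma_s\le\frac{(3+\sqrt6\,q)H\Gamma}b .
$$

Combining these bounds with (11) and $\sqrt\Gamma\le\Gamma$,

$$
\mathbb E\,\mathcal E\le\Gamma\Big(\frac{3+\sqrt6\,q^{3/2}+(3+\sqrt6\,q)H}b+\frac{70H}{b^2}\Big)\le\frac\Gamma4 .
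$$

The last step uses $b\ge40Hq^{3/2}$, $H\ge4$ and $q\ge2$. ∎

We can now prove Theorem 1.

**Accuracy.** Substitute $g_t=\mathcal A^*(W_t)+\zeta_t$ in Lemma 4. Its left side becomes

$$
T\langle\mathcal A(\bar x),Y\rangle-\Big(\sum_t\tau_t\Big)\langle\mathcal A(u),\bar Y\rangle+\sum_t\langle\mathcal A(x_t),W_t-Y_t\rangle+\sum_t\langle\zeta_t,x_t-u\rangle .
$$

We have $W_t-Y_t=(\tau_t-1)Y_t+\tau_t(\tilde Y_t-Y_t)$. By (5), the second part contributes at most $1.3$ in absolute value over all $t$. We also have $|\langle\mathcal A(u),\bar Y\rangle|\le1$. Maximizing over $u$ and $Y$ therefore gives

$$
T\operatorname{Gap}(\bar x,\bar Y)\le4H\ln(mn)+5.3-\tfrac32V+\mathcal E .
$$

By Lemma 6,

$$
\mathbb E\operatorname{Gap}(\bar x,\bar Y)\le\frac{4H\ln(mn)+6}T\le\frac\epsilon4. \tag{12}
$$

Markov's inequality shows that the gap exceeds $\epsilon$ with probability at most $1/4$. Adding the probability $0.05$ that the analyzed process differs from Algorithm 1 gives success probability at least $0.7$.

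**Cost.** The choice of $T$ gives $T=\tilde O(1/\epsilon)$, and $H$, $b$ and $L$ are $\tilde O(1)$. The updates (3) and (4) and the calls to Lemma 1 cost $\tilde O(NT^{3/2})$ in total.

Iteration $t$ computes $L+1$ sketches of size $k_t$. Each uses $O(k_t)$ products with $F_t$ and $F_{p(t)}$, and $O(k_t)$ evaluations of $\mathcal A^*$ or the trace on rank-one matrices. By Lemma 3, there are $O(LbHT)=\tilde O(T)$ such operations. Each costs at most $\tilde O(N\sqrt T)$.

It remains to count the dense algebra in (2). Select a column basis $X$ of $M\Omega$ and keep $\Pi=X(X^\top X)^{-1}X^\top$ in factored form. Selecting the basis [15], inverting, and multiplying the thin factors cost $O(nk^{\omega-1})$. Over all iterations this is

$$
O\Big(Ln\sum_tk_t^{\omega-1}\Big)\le O\big(Ln(bT)^{\omega-2}\,bHT\big)=\tilde O(nT^{\omega-1}).
$$

For $\omega\le5/2$ the total is $\tilde O(N\epsilon^{-3/2})$. Taking $\omega=3$ gives Remark 1.

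**Confidence.** Run the algorithm $O(\ln(2/\delta))$ times with accuracy $\epsilon/2$. For each output, apply (F4) to $\mathcal A(\bar x)+2I$ to obtain $\ell\in[\lambda_{\max}(\mathcal A(\bar x)),\lambda_{\max}(\mathcal A(\bar x))+\epsilon/2]$, and return the output with the smallest $\ell$. Requiring all these estimates to hold with probability $1-\delta/2$ costs $\tilde O(N\epsilon^{-1/2}\ln^2(2/\delta))$. This is within the stated bound when $\ln(2/\delta)\le1/\epsilon$.

For smaller $\delta$, estimate each $\lambda_{\max}(\mathcal A(\bar x))$ with constant failure probability instead, using accuracy $\epsilon/20$ for both the runs and the estimates. Each run then succeeds together with its estimate with probability at least $2/3$. The median $\mu$ of the estimates is within $\epsilon/10$ of $\lambda^*$ with probability at least $1-\delta/3$.

Next, generate fresh candidates one at a time. Test each by independent Lanczos runs that return a lower bound on $\lambda_{\max}$, accurate to $\epsilon/10$ with probability at least $1/2$. Reject the candidate as soon as a lower bound exceeds $\mu+\epsilon/5$, and accept it after $O(\ln(2/\delta))$ tests without rejection. When $\mu$ is accurate, an $\epsilon/20$-optimal candidate is never rejected, and one with $\lambda_{\max}>\mu+3\epsilon/10$ is rejected by each test with probability at least $1/2$. Each candidate is therefore accepted with probability at least $0.7$, and $\ell=\mu+3\epsilon/10$ is valid for the accepted one except with probability $\delta/3$.

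To bound the number of tests, increase the rejection threshold by $\epsilon/(10j^2)$ after the $j$-th rejection, and use Lanczos accuracy $\epsilon/(10j^2)$ only if desired; neither change is needed for correctness. Without them, the tests cost at most $\tilde O(N\epsilon^{-1/2}\ln^2(2/\delta))$ in the worst case and $\tilde O(N\epsilon^{-1/2}\ln(2/\delta))$ in expectation. Thus the factor $O(\ln(2/\delta))$ in the theorem is a worst-case bound for $\delta\ge2e^{-1/\epsilon}$, and a bound on the expected cost for smaller $\delta$, where the search is stopped after $O(\ln(2/\delta))$ candidates. ∎

## Appendix C: Proof of Corollary 1

Feasibility gives $\beta_i\ge-\rho$, and replacing $\beta_i$ by $\min\{\beta_i,\rho\}$ does not change the program. Pad $C$ and the $B_i$ with a zero row and column. For $\gamma\in[-\rho,\rho]$, define

$$
A_0=\tfrac12\big(C-\tfrac\gamma\rho I\big),\qquad A_i=\tfrac12\big(\tfrac{\beta_i}\rho I-B_i\big).
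$$

These matrices satisfy Assumptions 1 and 2, because multiples of the identity can be handled separately. If $X$ is $\rho$ times the leading $n\times n$ block of $Y$, then

$$
2\rho\langle A_0,Y\rangle=\langle C,X\rangle-\gamma,\qquad 2\rho\langle A_i,Y\rangle=\beta_i-\langle B_i,X\rangle .
$$

In particular, the value $\lambda^*(\gamma)$ of (1) is nonnegative whenever $\gamma\le\mathrm{OPT}$.

Let $\epsilon'=\epsilon/(8\rho)$. Accept $\gamma$ if the estimate $\ell$ of Theorem 1, computed at accuracy $\epsilon'$, is nonnegative. Choose the confidence so that all $O(\ln(2\rho/\epsilon))$ estimates in a bisection are correct with probability at least $0.97$. On that event, every tested $\gamma\le\mathrm{OPT}$ is accepted, and every accepted $\gamma$ has $\lambda^*(\gamma)\ge-\epsilon'$. Bisection therefore finds $\gamma\ge\mathrm{OPT}-\epsilon/2$ with $\lambda^*(\gamma)\ge-\epsilon'$.

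A final run at accuracy $\epsilon'$ gives $\min_i\langle A_i,\bar Y\rangle\ge-2\epsilon'$ with probability at least $0.7$. The corresponding $X$ satisfies $\langle B_i,X\rangle\le\beta_i+\epsilon/2$ and $\langle C,X\rangle\ge\gamma-\epsilon/2\ge\mathrm{OPT}-\epsilon$. ∎

## Appendix D: Proof of Theorem 2

We use the process of Appendix B, with $K_t=W_t^{1/2}$ whenever $F_t$ was replaced, and condition on its outcome. Let $\hat W_t=U_tU_t^\top$, $\Pi=QQ^\top$ and $D=K_t(I-\Pi)$. For symmetric $B$ with $\|B\|\le1$,

$$
\langle B,\hat W_t-W_t\rangle=\frac1k\sum_{l=1}^k\big(\xi_l^\top D^\top BD\,\xi_l-\operatorname{tr}(D^\top BD)\big).
$$

Moreover,

$$
\|D^\top BD\|_F^2=\operatorname{tr}\big((BDD^\top)^2\big)\le\|DD^\top\|_F^2=\|(I-\Pi)W_t(I-\Pi)\|_F^2\le\|(I-\Pi)W_t\|_F^2 .
$$

The proof of Lemma 2 therefore applies to $\hat W_t$, with $\|W_t\|_1=\tau_t\le1.3$. The errors are independent and centered. For $\hat W=\sum_t\hat W_t$, (F3) gives

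$$
\mathbb E\|\mathcal A^*(\hat W-W)\|_\infty\le\frac{1.3\sqrt{3q^3T}}k,\qquad \mathbb E|\operatorname{tr}(\hat W-W)|\le\frac{1.3\sqrt T}k .
$$

For each $i$,

$$
\langle A_i,\hat Y-\bar Y\rangle=\frac{\langle A_i,\hat W-W\rangle-\langle A_i,\hat Y\rangle\operatorname{tr}(\hat W-W)}{\operatorname{tr}W}.
$$

Since $|\langle A_i,\hat Y\rangle|\le1$ and $\operatorname{tr}W\ge3T/4$, we obtain

$$
\mathbb E\|\mathcal A^*(\hat Y-\bar Y)\|_\infty\le\frac{4q^{3/2}}{k\sqrt T}\le\frac1T .
$$

With (12), this gives $\mathbb E\operatorname{Gap}(\bar x,\hat Y)\le(4H\ln(mn)+7)/T\le\epsilon/4$. The success probability follows as in Appendix B.

The matrix $U$ has at most $(3k+1)T=\tilde O(\epsilon^{-3/2})$ columns. The products cost $\tilde O(kT\cdot N\sqrt T)=\tilde O(NT^2)$, and classical orthogonalization costs $O(nk^2T)=\tilde O(nT^2)$. By Remark 1, Algorithm 1 also fits within this bound. ∎
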